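\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\title{Differentially Private Selection via Aggregation\\ with Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregation API returns sums of per-user vectors after adding noise that does not depend on the data. Asi et al.\ proved that with Gaussian noise, private selection among $d$ candidates needs $\Omega(\sqrt d)$ samples, and they proposed adding a sparse vector primitive. We show that changing the noise distribution already removes this barrier.

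We give an explicit noise distribution, correlated across rounds and drawn in advance by a trusted source, under which aggregation over disjoint cohorts of users is $\eps$-differentially private against every adaptive analyst. This API solves selection with error $\alpha$ from $\tilde O(\log^3 d/(\alpha\eps)^2)$ i.i.d.\ samples, in time nearly linear in $d$. It also simulates, inefficiently and to constant total variation error, any pure-DP central algorithm on $m$ i.i.d.\ samples from a finite domain. The simulation takes $\tilde O(m^3/\eps^2)$ samples whatever the size of the domain.

Part of this power survives when the noise is independent across rounds and privacy is tracked by basic composition. For constant $\eps$, the hard instance of Asi et al.\ can then be solved with $O(d^{1/3})$ samples in three rounds, and with $\exp(O(\sqrt{\log d\log\log d}))$ samples in more rounds. We also prove two lower bounds for arbitrary independent noise under pure DP with basic composition. Estimating a function of $k$ samples over a large domain takes $(k/\eps)^{\Theta(k)}$ samples in the worst case, with any number of rounds. Selection with small constant error in a constant number of rounds still takes $\Omega(\sqrt d/\eps)$ samples.
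\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} bounds the effect that one person's record can have on the outcome of an analysis. Federated systems rarely enforce it by inspecting the analyst's code. They expose a narrow interface, audit that interface once, and allow the analyst to use it freely. The standard interface is noisy aggregation: every user maps her record to a vector, and the analyst receives the sum of these vectors plus noise. Its appeal is that the only operation performed on the data of several users is addition.

What can be computed through this interface? Since the SuLQ framework~\cite{BDMN05}, noisy sums have been treated as the private form of statistical queries. On this view they should be unable to learn parities, or to pick the best of $d$ candidates from the $O(\log d)$ samples that suffice for the exponential mechanism~\cite{MT07}.

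Asi, Feldman, Nelson, Nguyen, Talwar and Zhou~\cite{AFN26} made the second limitation precise. They proved that adaptive Gaussian aggregation with total zCDP budget $\rho$ needs $\Omega(\sqrt{d/\rho})$ samples even to detect one constant coordinate among $d$ fair coins. Because Gaussian noise is essentially optimal for estimating a sum, they interpreted this as a limit of aggregation itself. To get around it they added a stateful primitive, based on the sparse vector technique (SVT), which privately compares sums with thresholds.

In this work we ask whether the limitation comes from aggregation or from the Gaussian distribution. The choice of noise turns out to matter a great deal. With suitable noise, $r$ adaptive rounds of sums evaluate a polynomial of degree $r$ in the records of \emph{different} users, at a privacy cost that does not depend on the dimension.

\section{Our Contributions}

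We consider APIs that answer sum queries over disjoint cohorts of users. The noise is drawn independently of the data and of the queries. Users are deterministic and keep no state, and privacy must hold whatever queries the analyst asks. Throughout, $\eps\in(0,1]$. Accuracy is measured on i.i.d.\ samples, while privacy holds for all datasets.

Our main result is that such an API can perform selection if its noise may be correlated across rounds.

\begin{theorem}\label{thm:main}
There is an $\eps$-DP aggregation API with correlated noise that solves selection among $d\ge2$ candidates, with error $\alpha$ in the mean score, from
\[
n=\tilde O\left(\frac{\log^3 d}{\alpha^2\eps^2}\right)
\]
i.i.d.\ samples. Each user answers $O(\log d/\alpha)$ queries. The total communication and the number of arithmetic operations are $d\cdot\mathrm{poly}(\log d,1/\alpha,1/\eps)$.
\end{theorem}

The same API is complete for pure DP on i.i.d.\ data. Any $1$-DP central algorithm on $m$ samples from a finite domain can be simulated to constant total variation error from $\tilde O(m^3/\eps^2)$ samples, although with queries of exponential dimension (Theorem~\ref{thm:complete}).

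One might suspect that the correlation between rounds does all the work. We therefore also study the setting closest to~\cite{AFN26}, in which every call draws fresh noise, every call is private on its own, and the costs add up.

\begin{theorem}\label{thm:indep}
For every $r\ge1$ there is an aggregation API with independent noise, each call of which is $(\eps/r)$-DP, that solves the Sparse Boolean distinguishing problem of~\cite{AFN26} in $r$ rounds from
\[
n=O\left(r\,d^{1/r}\,(5r/\eps)^{2r}\right)
\]
samples. For constant $\eps$ and a suitable $r$, this is $\exp(O(\sqrt{\log d\log\log d}))$.
\end{theorem}

Thus three rounds already beat $\sqrt d$ on the instance that is hard for Gaussian noise. With independent noise and constant $\eps$ we also learn parities on $\ell$ bits, under the uniform distribution, from $2^{O(\sqrt{\ell\log\ell})}$ samples.

Finally, we prove two lower bounds for \emph{every} choice of independent noise, under pure DP with basic composition.
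\begin{itemize}
\item The factor $(r/\eps)^{\Theta(r)}$ is the true price of evaluating general statistics of degree $r$ over large domains, however many rounds are used (Theorem~\ref{thm:lbk}). Correlated noise is therefore exponentially more powerful than independent noise.
\item Selection in $r$ rounds with error below $1/(r+1)$ needs about $\sqrt d/(\eps r2^r)$ samples (Theorem~\ref{thm:lbsel}). For constant $r$ this extends the conclusion of~\cite{AFN26} to all such noise distributions. By Theorem~\ref{thm:indep}, a different hard instance is required.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
& Gaussian~\cite{AFN26} & Independent noise & Correlated noise & Central DP\\
\midrule
Sparse distinguishing & $\Omega(\sqrt d)$ & $e^{O(\sqrt{\log d\log\log d})}$ & $O(\log d)$ & $O(\log d)$\\
Selection & $\Omega(\sqrt d)$ & $\Omega(\sqrt d)$ in $O(1)$ rounds & $\tilde O(\log^3 d)$ & $O(\log d)$\\
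$k$-wise query & & $k^{\Theta(k)}$ & $O(k)$ & $O(k)$\\
\bottomrule
\end{tabular}
\caption{Sample complexity for a constant privacy budget and small constant error. The independent and correlated columns are proved here, for pure DP. The last row is the worst case over finite domains.}
\end{table}

Our algorithms do not contradict the formal results of~\cite{AFN26}. Our noise is not designed to estimate individual sums, and the analyst relies on its exact distribution. Nor do we match the SVT algorithm of~\cite{AFN26} quantitatively: its error in the total score is $O(\log(dn)/\eps)$ on every dataset. We leave open the complexity of general selection with independent noise and unboundedly many rounds.

\medskip\noindent\textbf{Other related work.}
Our noise is a relative of Beaver's multiplication triples~\cite{Bea91}, which also consist of random masks together with their product. In secure computation, the parties hold private shares of a triple and combine them with opened values. Here the users hold nothing but their records, and the noise cannot react to any opened value. We compensate by spending one round per degree.

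Shuffling and secure summation can implement general secure computation when users supply secret randomness and enough of them are honest~\cite{BHNS20,HIKR23,BEGI25}. Privacy in those protocols depends on the correct encodings being used, whereas ours holds for arbitrary queries. Cheu and Ullman~\cite{CU21} proved an $\Omega(\sqrt d)$ bound for selection in one-round robust shuffle protocols. Leeman and Manurangsi~\cite{LM25} solve selection with Gaussian noise, but their queries are general low-sensitivity functions rather than sums. Noise that is correlated across rounds is familiar from continual observation and private training~\cite{DNPR10,KMS21}, where it serves to reduce the error of linear queries.

Feldman and Ghazi~\cite{FG17} studied $k$-wise statistical queries, and a version of local DP in which a randomizer sees $k$ records at once. Our API obtains this kind of access from sums. Our lower bounds use the number-on-the-forehead model~\cite{BNS92,She14}, and the link between privacy and communication goes back to~\cite{MMP10}.

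\section{Preliminaries}

The record domain $\X$ is finite. The notation $\tilde O(f)$ hides factors polylogarithmic in $f$.

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $\mathcal M$ on $\X^n$ is $\eps$-DP if $\Pr[\mathcal M(x)\in E]\le e^\eps\Pr[\mathcal M(x')\in E]$ for all events $E$ and all datasets $x,x'$ that differ in one record.
\end{definition}

\begin{definition}[Aggregation API]
An $r$-call aggregation API consists of an abelian group $G$ and a distribution on $G^r$. The analyst may open pairwise disjoint \emph{cohorts} $C\subseteq[n]$. Each cohort receives its own independent draw of $r$ noise terms and accepts $r$ queries. A query is a function $\phi:C\times\X\to G$, which may depend on all earlier answers. Its answer is $\sum_{i\in C}\phi(i,x_i)$ plus the cohort's next noise term.

The API is $\eps$-DP if the transcript is $\eps$-DP for every analyst. Its noise is \emph{independent} if the $r$ terms are independent, and \emph{correlated} otherwise. Queries issued simultaneously to different cohorts count as one round.
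\end{definition}

\paragraph{Problems.} The records are i.i.d.\ from an unknown distribution $P$. Unless stated otherwise, an algorithm must succeed with probability at least $2/3$.
\begin{itemize}
\item \emph{Selection with error $\alpha$.} Given scores $f_1,\dots,f_d:\X\to[0,1]$ with means $\mu_j=\E_Pf_j$, output $J$ with $\mu_J\ge\max_j\mu_j-\alpha$.
\item \emph{Sparse Boolean distinguishing}~\cite{AFN26}. Decide whether $P$ is uniform on $\{0,1\}^d$, or uniform on $\{x:x_V=1\}$ for some unknown $V\in[d]$.
\item \emph{$k$-wise query.} Given $g:\X^k\to[-1,1]$, estimate $\E_{P^k}g$.
\end{itemize}

\paragraph{Multiparty communication.} In the number-on-the-forehead model, player $t$ sees every input except the $t$-th. Messages are broadcast and coins are public. We use two known results.

\begin{theorem}[Sherstov~\cite{She14}]\label{thm:sherstov}
Deciding with error $1/3$ whether $k$ subsets of $[d]$ have a common element requires $\Omega(\sqrt d/(k2^k))$ bits of $k$-player number-on-the-forehead communication.
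\end{theorem}

\begin{lemma}[Box norm inequality~\cite{BNS92,Raz00}]\label{lem:box}
For $g:\X^k\to\R$ let
\[
\|g\|_\square=\Big(\E_{x^0,x^1\in\X^k}\ \prod_{e\in\{0,1\}^k}g(x_1^{e_1},\dots,x_k^{e_k})\Big)^{2^{-k}}.
\]
If $b_1,\dots,b_k:\X^k\to[-1,1]$ and each $b_l$ does not depend on $x_l$, then $|\E_x\, g(x)\prod_l b_l(x)|\le\|g\|_\square$. All expectations here are uniform.
\end{lemma}

\section{Lower Bounds for Aggregation with Independent Noise}

We first describe what independent noise cannot do. For this purpose we give the analyst more freedom than an API would, and let her choose the noise distributions and the privacy costs adaptively.

\begin{definition}\label{def:protocol}
An \emph{independent-noise protocol} runs for finitely many rounds. In round $t$ the analyst uses her coins and the earlier answers to choose a group $G_t$ (countable abelian, or Euclidean), maps $\phi_{t,i}:\X\to G_t$, and a distribution $\nu_t$ on $G_t$. She receives
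\[
y_t=\sum_i\phi_{t,i}(x_i)+Z_t,\qquad Z_t\sim\nu_t\text{ drawn afresh}.
\]
The cost $\eps_{t,i}$ is the least number for which $u\mapsto\phi_{t,i}(u)+Z_t$ is $\eps_{t,i}$-DP. The protocol has \emph{budget} $\eps$ if $\sum_t\eps_{t,i}\le\eps$ for every user $i$ on every execution.
\end{definition}

Fix a record $\bot\in\X$. Since the analyst can add constants to her answers, we assume that $\phi_{t,i}(\bot)=0$.

\begin{theorem}\label{thm:lbk}
For all $k\ge2$ and $n\ge1$ there are a finite domain $\X$ and a function $g:\X^k\to[-1,1]$ with the following property. Suppose that an independent-noise protocol with $n$ users and budget $\eps\le1$ distinguishes $\E_{P^k}g\ge1/2$ from $\E_{P^k}g\le-1/2$. Then it has at least $k$ rounds, and
\[
n\ge\frac{k!}{8\,\eps^k}.
\]
\end{theorem}

The idea is that a round of cost $\eps_{t,i}$ can be simulated without reading $x_i$, except with probability at most $\eps_{t,i}$. A given record is therefore read in $k$ or more rounds with probability at most $\eps^k/k!$. In each round that reads it, additivity lets us remove the dependence on one other record by a change of variables. Fewer than $k$ such rounds leave a product to which Lemma~\ref{lem:box} applies. The proof is in Appendix~\ref{app:lb}, and Theorem~\ref{thm:kwise} gives the corresponding upper bound $O(k(5k/\eps)^{2k})$.

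A simpler use of additivity gives the bound for selection.

\begin{theorem}\label{thm:lbsel}
Suppose that an $r$-round independent-noise protocol with $n$ users and budget $\eps$ solves selection among the coordinates of $\{0,1\}^d$ with error $\alpha<1/(r+1)$. Then
\[
n\eps+r+\log d=\Omega\left(\frac{\sqrt d}{r\,2^r}\right).
\]
\end{theorem}

\begin{proof}
Let $r+1$ players have sets $a_1,\dots,a_{r+1}\in\{0,1\}^d$ on their foreheads. Public coins give each user $i$ an independent uniform type $c_i\in[r+1]$, and we put $x_i=a_{c_i}$. The records are then i.i.d. A coordinate in the intersection has mean $1$, and any other coordinate has mean at most $1-1/(r+1)$. The analyst's coins are also public.

We maintain that players $t,\dots,r+1$ know the answers that precede round $t$, and hence know $\nu_t$ and the maps $\phi_{t,i}$. Player $t$ can compute the distribution of
\[
Z_t+\sum_{i:\,c_i\ne t}\phi_{t,i}(x_i).
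\]
By group privacy, its density with respect to $\nu_t$ is at most $e^{E_t}$, where $E_t=\sum_i\eps_{t,i}$. He samples it by rejection from a sequence of draws from $\nu_t$ generated by public coins, and announces the accepted index. This index has mean $e^{E_t}$, so a prefix-free encoding of it has expected length $O(1+E_t)$. Every later player sees $a_t$, adds the contributions of the users of type $t$, and obtains $y_t$ with the correct distribution.

At the end, player $r+1$ announces the selected coordinate, and two more bits check whether it lies in all the sets. This protocol has one-sided error $1/3$ and expected cost $O(n\eps+r+\log d)$. Run it twice and stop at ten times the expected cost. The error is at most $1/9+1/10<1/3$, so Theorem~\ref{thm:sherstov} applies.
\end{proof}

\section{The Polynomial Noise Primitive}

Our API has integer parameters $r,N\ge1$ and $q\ge3$, and it works in the group $\Z_q^N\times\Z_q^N\times\Z_q$. It is convenient to number the calls to a cohort downwards, as $s=r,r-1,\dots,1$. The noise of call $s$ is
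\begin{equation}\label{eq:noise}
Z_s=\Big(-U_s,\ -V_s,\ \sum_{a=1}^N U_{s,a}V_{s,a}^{\,s-1}+\eta_s\Big),
\end{equation}
where $V^0=1$. The vectors $U_s,V_s\in\Z_q^N$ are uniform, and they are independent of each other and of the scalars $\eta_1,\dots,\eta_r$.

To specify these scalars, let $\mathsf C_\eps$ be the distribution on $\Z_q$ given by
\[
\mathsf C_\eps(z)=\frac1q\Big(1+\tanh(\eps/2)\cos\frac{2\pi z}q\Big).
\]
Any two of its probabilities are within a factor $e^\eps$ of each other. We use two versions of the API.
\begin{description}
\item[Independent noise:] $\eta_1,\dots,\eta_r$ are i.i.d.\ from $\mathsf C_{\eps/r}$.
\item[Correlated noise:] $\eta_2,\dots,\eta_r$ are i.i.d.\ uniform, and $\eta_1$ is chosen so that $\sum_s\eta_s$ is an independent draw from $\mathsf C_\eps$.
\end{description}

Write $\eta=\sum_s\eta_s$, and call $\beta=\E e^{2\pi\mathrm i\eta/q}$ the \emph{signal strength}. A single draw from $\mathsf C_\eps$ has Fourier coefficient $\tanh(\eps/2)/2\ge\eps/5$. Hence $\beta$ is real, and
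\begin{equation}\label{eq:beta}
\beta\ge\Big(\frac{\eps}{5r}\Big)^r\ \text{ for independent noise},\qquad \beta\ge\frac\eps5\ \text{ for correlated noise}.
\end{equation}

\begin{theorem}\label{thm:privacy}
Both versions of the API are $\eps$-DP. In the independent version, each call is $(\eps/r)$-DP.
\end{theorem}

\begin{proof}
The map $(U_s,V_s,\eta_s)\mapsto Z_s$ is a bijection. So in both versions, any two values of the probability mass function $p$ of $(Z_r,\dots,Z_1)$ are within a factor $e^\eps$.

Fix the analyst's coins, and assume without loss of generality that she uses all $r$ calls of each cohort. A transcript then determines the cohorts and the queries. Its probability on the dataset $x$ is $\prod_Cp(y_C-v_C(x))$, where $y_C$ lists the answers for cohort $C$ and $v_C(x)$ lists the true sums. Changing one record affects at most one factor, and changes it by at most $e^\eps$. In the independent version, the same argument applies to a single $Z_s$ with ratio $e^{\eps/r}$.
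\end{proof}

\noindent\textbf{Implementation.}
All of the noise can be sampled before any data is collected. If it is secret-shared between two aggregation servers, their online work consists of additions modulo $q$. If it is generated call by call, the independent version keeps no state and the correlated version keeps one residue per cohort. Sampling it does require a trusted dealer, a trusted execution environment, or an offline secure computation. We do not claim that it can be assembled from independent local contributions, as Gaussian noise can.

Modular arithmetic is not essential. Let $D=2N+1$, and allow real queries of Euclidean norm at most $q\sqrt D$. Use the noise $Z_s+\Theta_s+q\,\Xi_s$, where $Z_s$ is read in $\{0,\dots,q-1\}^D$, $\Theta_s$ is uniform on $[0,1)^D$, and $\Xi_s$ has i.i.d.\ two-sided geometric coordinates. For integer queries, rounding the answer down and reducing it modulo $q$ recovers the API above. The new density at $z$ is $p(\lfloor z\rfloor\bmod q)$ times the geometric probability of $\lfloor z/q\rfloor$. The second factor adds an arbitrarily small privacy cost once the geometric distribution is wide enough. After rescaling, a call is the oracle of~\cite{AFN26}, run on a cohort, with another density in place of the Gaussian.

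\subsection{Evaluating Polynomials}

The last coordinate of $Z_s$ is a polynomial in the masks. Once the masked sums are public, it becomes a known polynomial in the true sums. The analyst controls its leading coefficients, and she uses the later calls to cancel the others.

\begin{lemma}\label{lem:poly}
Let $L_a=\sum_{i\in C}\ell_a(i,x_i)$ for functions $\ell_1,\dots,\ell_N:C\times\X\to\Z_q$, and let $\psi_1,\dots,\psi_N\in\Z_q[z]$ have degree at most $r$. Using the $r$ calls of cohort $C$, the analyst can compute
\[
\sum_{a=1}^N\psi_a(L_a)+\eta\pmod q.
\]
\end{lemma}

\begin{proof}
Before call $s$, the analyst knows a residue $w$ and polynomials $Q_a$ of degree at most $s$ such that
\begin{equation}\label{eq:inv}
w+\sum_aQ_a(L_a)=\sum_a\psi_a(L_a)+\sum_{s'>s}\eta_{s'}.
\end{equation}
Initially $w=0$ and $Q_a=\psi_a$.

In call $s$, let $c_a$ be the coefficient of $z^s$ in $Q_a$. The analyst asks the query $\big((c_a\ell_a)_a,\,(\ell_a)_a,\,0\big)$ and receives $(u,v,w')$. By~\eqref{eq:noise}, $U_{s,a}=c_aL_a-u_a$ and $V_{s,a}=L_a-v_a$. Therefore
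\[
w'=\sum_aH_a(L_a)+\eta_s,\qquad\text{where } H_a(z)=(c_az-u_a)(z-v_a)^{s-1}.
\]
She knows $H_a$, and its coefficient of $z^s$ is $c_a$. Replacing $Q_a$ by $Q_a-H_a$ and $w$ by $w+w'$ gives~\eqref{eq:inv} for $s-1$. After call $1$ every $Q_a$ is a constant, so she knows the left side of~\eqref{eq:inv}.
\end{proof}

Our algorithms use this lemma through one corollary. A \emph{degree-$r$ statistic} of a cohort is a real function $F=\sum_{a=1}^N\psi_a(L_a)$, where each $\psi_a\in\R[z]$ has degree at most $r$ and each $L_a=\sum_i\ell_a(i,x_i)$ is a sum of integers. Let $\Gamma\ge1$ be an upper bound on all $|L_a|$. The coefficients of the $\psi_a$ may be random, in which case the analyst draws them afresh for each cohort.

\begin{corollary}\label{cor:cos}
Let $\gamma,\delta\in(0,1/2]$ and $q\ge2\pi N(r+1)\Gamma^r/\gamma$. For any degree-$r$ statistic $F$ of $m$ i.i.d.\ records, the analyst can estimate $\E\cos F$ to within $\gamma$ with probability $1-\delta$. This takes $r$ rounds and $O(\log(1/\delta)/(\gamma\beta)^2)$ fresh cohorts of size $m$.
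\end{corollary}

\begin{proof}
Round every coefficient of $\frac q{2\pi}\psi_a$ to the nearest integer, and let $\tilde F$ be the resulting integer statistic. Then
\[
|2\pi\tilde F/q-F|\le\pi N(r+1)\Gamma^r/q\le\gamma/2.
\]
By Lemma~\ref{lem:poly}, each cohort yields $Y=\cos(2\pi(\tilde F+\eta)/q)$. Since $\eta$ is independent of $\tilde F$, we have $\E Y=\beta\E\cos(2\pi\tilde F/q)$. Query the cohorts in parallel. By Hoeffding's inequality, the average of the values $Y$ is within $\beta\gamma/2$ of $\E Y$ with probability $1-\delta$. Output this average divided by $\beta$.
\end{proof}

The parameters $N$ and $q$ affect neither privacy nor the number of samples. From now on we take $q$ large enough for Corollary~\ref{cor:cos}.

\section{Selection in the Aggregation Model}

Both algorithms in this section use the statistic $\sum_j\hat\mu_j^{\,r}$, where $\hat\mu_j$ is the average of score $j$ over a cohort. Taking $r$-th powers suppresses the poor candidates, so all $d$ candidates can be combined into one number. We begin with the distinguishing problem and then treat arbitrary distributions. Privacy always follows from Theorem~\ref{thm:privacy}.

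\subsection{Sparse Boolean Distinguishing}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Recode the bit $0$ as $-1$, and use cohorts of size $m=\lceil r(100d)^{1/r}\rceil$. For the average $\hat\mu$ of $m$ uniform signs, comparison with Gaussian moments gives
\[
\E\hat\mu^{2r}\le\frac{(2r-1)!!}{m^r}\le\Big(\frac rm\Big)^r\le\frac1{100d}.
\]
In particular, $c=\E\hat\mu^{\,r}$ satisfies $|c|\le0.1$. Consider the degree-$r$ statistic
\[
F=\frac\pi{1-c}\sum_{j=1}^d\big(\hat\mu_j^{\,r}-c\big).
\]
Its mean is $0$ if $P$ is uniform, and $\pi$ if one coordinate is constant. In both cases the coordinates are independent, so $\Var F\le(\pi/0.9)^2/100<0.13$. Since $\cos z\ge1-z^2/2$, we get $\E\cos F>0.9$ in the first case and $\E\cos F<-0.9$ in the second.

Corollary~\ref{cor:cos} separates the two cases in $r$ rounds with $O(m/\beta^2)$ samples, and~\eqref{eq:beta} gives the stated bound. For the last claim, take $r=\lceil\sqrt{\log d/\log\log d}\,\rceil$.
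\end{proof}

With correlated noise and $r=\lceil\log_2d\rceil$, the same proof uses $O(\log d/\eps^2)$ samples.

\subsection{Arbitrary Distributions}

The next theorem covers both versions of the API. We allow signed scores, which are needed in Section~\ref{sec:apps}.

\begin{theorem}\label{thm:general}
Let $d\ge2$, let $r\ge2$ be even, and let $\theta\in(0,1/2]$. Let $f_1,\dots,f_d:\X\to[-1,1]$ take values that are multiples of $1/K$ for some integer $K\ge1$, and put $T=\log(2dr/\theta)$. From
\[
O\left(\frac{r^2\,T\log T}{\theta^2\beta^2}\right)
\]
samples and in $O(rT)$ rounds, the analyst can find an index $J$ such that, with probability at least $9/10$,
\begin{equation}\label{eq:guarantee}
\max\{|\mu_J|,\theta\}\ge(2d)^{-5/r}\,\|\mu\|_\infty.
\end{equation}
\end{theorem}

For $S\subseteq[d]$ let $W(S)=\sum_{j\in S}\mu_j^r$. We first show how to compare $W(S)$ with a threshold.

\begin{lemma}\label{lem:test}
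For $S\subseteq[d]$ and $B\ge d\theta^r$ there is an $r$-round procedure $\textsc{Test}(S,B)$ that uses $O(r^2\log(1/\delta)/(\theta\beta)^2)$ fresh samples. With probability $1-\delta$, it rejects if $W(S)\le B$ and accepts if $W(S)\ge4B$.
\end{lemma}

\begin{proof}
Use cohorts of size $m=\lceil C_0r^2/\theta^2\rceil$, where $C_0$ is an absolute constant. Put $\xi_j=\hat\mu_j-\mu_j$ and $\bar\mu_j=\max\{|\mu_j|,\theta\}$. By the binomial theorem,
\[
|\hat\mu_j^{\,r}-\mu_j^r|\le(\bar\mu_j+|\xi_j|)^r-\bar\mu_j^{\,r}\le\bar\mu_j^{\,r}\big(e^{r|\xi_j|/\theta}-1\big).
\]
By Hoeffding's lemma, $r\xi_j/\theta$ is subgaussian with variance proxy at most $1/C_0$. For $C_0$ large enough, the last factor therefore has expectation at most $0.01$.

Let $X=B^{-1}\sum_{j\in S}\hat\mu_j^{\,r}$ and $w=W(S)/B$. Since $\bar\mu_j^{\,r}\le\mu_j^r+\theta^r$ and $d\theta^r\le B$,
\[
\E|X-w|\le0.01\,(w+1).
\]
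If $w\le1$, then $\E e^{-X^2/2}\ge e^{-1/2}-0.02>0.58$, because $z\mapsto e^{-z^2/2}$ is $1$-Lipschitz. If $w\ge4$, Markov's inequality gives $\Pr[X<w/2]\le0.025$, and so $\E e^{-X^2/2}\le e^{-2}+0.025<0.17$.

Let $\lambda$ be a standard Gaussian drawn by the analyst. Then $\lambda X$ is a degree-$r$ statistic of the integer sums $L_j=Km\hat\mu_j$, and $\E\cos(\lambda X)=\E e^{-X^2/2}$. Estimate this quantity to within $0.1$ by Corollary~\ref{cor:cos}, and accept if the estimate exceeds $0.4$.
\end{proof}

The algorithm first locates the scale of $W([d])$ and then descends a binary tree of candidates. Let $B_t=2^t(2d)^3d\,\theta^r$ and $t^*=\lceil r\log_2(1/\theta)\rceil$.

\medskip\noindent\textbf{Algorithm 1 (selection by power sums).}
\begin{enumerate}
\item If $\textsc{Test}([d],B_0)$ rejects, output an arbitrary index.
\item Treat $\textsc{Test}([d],B_{t^*})$ as rejecting. By binary search, find $t<t^*$ such that $\textsc{Test}([d],B_t)$ accepted and $\textsc{Test}([d],B_{t+1})$ rejected. Set $S=[d]$ and $B=B_t$.
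\item While $|S|>1$, split $S$ as evenly as possible into $S_0$ and $S_1$. Replace $S$ by $S_0$ if $\textsc{Test}(S_0,B/8)$ accepts, and by $S_1$ otherwise. Then replace $B$ by $B/8$.
\item Output the remaining element of $S$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Step 3 has at most $\lceil\log_2d\rceil$ iterations, so it divides $B$ by at most $(2d)^3$ in total. Every threshold is therefore at least $d\theta^r$, as Lemma~\ref{lem:test} requires. There are $O(T)$ tests. With $\delta=\Theta(1/T)$ we obtain the stated costs, and all tests are correct with probability $9/10$. Assume this event. Then acceptance of $\textsc{Test}(S,B)$ implies $W(S)>B$, and rejection implies $W(S)<4B$. The rejection assumed in Step 2 is also valid, since $W([d])\le d\le B_{t^*}$.

If the algorithm stops in Step 1, then $\|\mu\|_\infty^r<4B_0\le(2d)^5\theta^r$, and~\eqref{eq:guarantee} holds for every $J$.

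Otherwise, Step 2 gives $B_t<W([d])<8B_t$. Step 3 preserves the inequality $W(S)>B$. Indeed, acceptance gives $W(S_0)>B/8$, while rejection gives $W(S_0)<B/2$ and hence $W(S_1)>B/2$. The output therefore satisfies
\[
\mu_J^r>\frac{B_t}{(2d)^3}>\frac{W([d])}{8(2d)^3}\ge\frac{\|\mu\|_\infty^r}{(2d)^5}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round the scores to the nearest multiple of $1/\lceil4/\alpha\rceil$, which adds at most $\alpha/4$ to the selection error. Then replace each $f_j$ by $(1+f_j)/2$, so that all means lie in $[1/2,1]$. Apply Theorem~\ref{thm:general} with correlated noise, with $\theta=1/2$, and with the least even $r\ge20\ln(2d)/\alpha$.

By~\eqref{eq:guarantee}, the selected mean is within $1-(2d)^{-5/r}\le5\ln(2d)/r\le\alpha/4$ of the maximum. On the original scale, the total error is at most $3\alpha/4$. Since $\beta\ge\eps/5$ and $T=O(\log(d/\alpha))$, the sample bound follows.

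Each user sends $r$ vectors of $2d+1$ residues, and we may take $\log q=O(\log d+r\log(r/\alpha))$. The computation in Lemma~\ref{lem:poly} takes $d\cdot\mathrm{poly}(r)$ operations per cohort.
\end{proof}

A polylogarithmic bound also holds for fixed datasets. Let $n_0$ be the sample size above. If the dataset has $n\ge100n_0^2$ records, then the records of $n_0$ distinct random users are within total variation distance $0.01$ of an i.i.d.\ sample from the empirical distribution. Running the algorithm on these users gives error $\alpha n$ in the total score.

\section{Applications in the Aggregation Model}\label{sec:apps}

We now apply the API to other tasks that are usually thought to require more than noisy sums.

\paragraph{Sparse means and parities.} For sparse means, the multiplicative loss in~\eqref{eq:guarantee} does no harm, so independent noise is enough.

\begin{corollary}
Fix constants $\eps,\alpha\in(0,1]$. The API with independent noise solves the following tasks.
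\begin{enumerate}
\item Suppose that the mean of a distribution on $\{\pm1\}^d$ has exactly one nonzero coordinate, of magnitude at least $\alpha$. This coordinate can be found from $\exp(O(\sqrt{\log d\log\log d}))$ samples.
\item Parities on $\ell$ bits can be learned exactly under the uniform distribution from $2^{O(\sqrt{\ell\log\ell})}$ samples, in time $2^{O(\ell)}$. This holds even if the labels are flipped independently at a fixed rate of at most $(1-\alpha)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, apply Theorem~\ref{thm:general} with an even $r=\Theta(\sqrt{\log d/\log\log d})$ and $\theta=\frac\alpha2(2d)^{-5/r}$. The right side of~\eqref{eq:guarantee} is at least $2\theta$, so $\mu_J\ne0$.

For the second part, map an example $(z,b)\in\{0,1\}^\ell\times\{0,1\}$ to the vector with entries $(-1)^{b+\langle j,z\rangle}$, indexed by $j\in\{0,1\}^\ell$. Its mean is at least $\alpha$ at the hidden parity and zero elsewhere.
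\end{proof}

For comparison, parity learning in the local model needs exponentially many samples~\cite{KLN11}. With correlated noise, Theorem~\ref{thm:main} agnostically learns any finite class $H$ to excess error $\alpha$ from $\tilde O(\log^3|H|/(\alpha\eps)^2)$ samples, by selecting on accuracy.

\paragraph{Functions of $k$ samples.} Every function of $k$ records is a degree-$k$ statistic, provided that we allow many terms.

\begin{theorem}\label{thm:kwise}
Let $g:\X^k\to[-1,1]$ and $\gamma,\delta\in(0,1/2]$. The API with $r=k$ and $N=|\X|^k$ estimates $\E_{P^k}g$ to within $\gamma$, with probability $1-\delta$, in $k$ rounds from $O(k\log(1/\delta)/(\gamma\beta)^2)$ samples. For constant $\gamma$ and $\delta$, this is $O(k(5k/\eps)^{2k})$ with independent noise and $O(k/\eps^2)$ with correlated noise.
\end{theorem}

\begin{proof}
Number the users of a cohort $1,\dots,k$. For $a\in\X^k$ let $L_a=\sum_i\mathbf 1[x_i=a_i]$. The degree-$k$ polynomial $\binom{L_a}k$ equals $1$ if $x=a$ and $0$ otherwise. Hence
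\[
F=\sum_{a\in\X^k}\arccos(g(a))\binom{L_a}k
\]
is a degree-$k$ statistic with $\cos F=g(x)$. Apply Corollary~\ref{cor:cos}.
\end{proof}

By Theorem~\ref{thm:lbk}, for independent noise and unrestricted domains, the number of rounds is optimal and the sample size is optimal up to the constant in the exponent.

\paragraph{Simulating central pure DP.} To pass from one-bit questions to arbitrary outputs, we make different cohorts agree on a single short description of the output. The tools for this step, subsampling followed by correlated sampling, come from the known connection between privacy and replicability~\cite{GKM21,BGH23}.

\begin{theorem}\label{thm:complete}
Let $\mathcal M$ be a $1$-DP algorithm on $\X^m$ with finite range, and let $\gamma\in(0,1/2]$. There is an analyst for the $\eps$-DP API with correlated noise that uses $\tilde O(m^3/(\gamma\eps)^2)$ samples and whose output, for every $P$, is within total variation distance $\gamma$ of $\mathcal M(P^m)$.
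\end{theorem}

\begin{proof}
Let $k=\lceil(24m/\gamma)^2\rceil$. For $x\in\X^k$, let $p_x$ be the output distribution of $\mathcal M$ on $m$ records drawn from $x$ without replacement, in random order. For $x\sim P^k$, the average $\bar p=\E p_x$ is the distribution of $\mathcal M(P^m)$.

\emph{Concentration.} By amplification under subsampling~\cite{BBG18}, changing one record of $x$ changes each probability $p_x(o)$ by a factor of at most $1+(e-1)m/k\le1+2m/k$. The Efron--Stein inequality gives
\[
\Var\,p_x(o)\le\frac k2\Big(\frac{2m}k\Big)^2\E p_x(o)^2=\frac{2m^2}k\big(\Var\,p_x(o)+\bar p(o)^2\big).
\]
Since $2m^2/k\le1/2$, we get $\Var\,p_x(o)\le4m^2\bar p(o)^2/k$. Summing the standard deviations over $o$ yields $\E\TV(p_x,\bar p)\le m/\sqrt k\le\gamma/24$.

\emph{A common index.} Let $p_0$ be the output distribution of $\mathcal M$ on some fixed dataset. By group privacy, $p_x\le e^mp_0$ for all $x$, and so $\bar p\le e^mp_0$. The analyst draws i.i.d.\ pairs $(o_s,u_s)$, $s\ge1$, with $o_s\sim p_0$ and $u_s$ independently uniform on $[0,e^m]$. For a distribution $p\le e^mp_0$, let $I(p)$ be the first $s$ with $u_sp_0(o_s)\le p(o_s)$. Then $o_{I(p)}\sim p$ and $\E I(p)=e^m$.

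The first index accepted by $p$ or $p'$ is accepted by both with probability $\sum_o\min(p,p')/\sum_o\max(p,p')$. Hence $\Pr[I(p)\ne I(p')]\le2\,\TV(p,p')$. By two applications of Markov's inequality, with probability at least $1-2\gamma/3$ over the pairs,
\[
\Pr_{x\sim P^k}[I(p_x)\ne I(\bar p)]\le\frac14\qquad\text{and}\qquad I(\bar p)\le\frac{3e^m}\gamma.
\]

\emph{Reading the index.} Assume these two inequalities. The index $I(\bar p)$ has $O(m+\log(1/\gamma))$ bits. Let $g_b(x)\in\{\pm1\}$ encode bit $b$ of $I(p_x)$. Then $|\E_{P^k}g_b|\ge1/2$, and the sign of this mean encodes bit $b$ of $I(\bar p)$. The analyst estimates all these means to within $1/4$ by Theorem~\ref{thm:kwise}, with total failure probability $\gamma/3$, and outputs the corresponding $o_s$.

With probability at least $1-\gamma$ her output equals $o_{I(\bar p)}$, which has distribution $\bar p$. The number of samples is $O\big(k\,\eps^{-2}(m+\log\frac1\gamma)\log\frac m\gamma\big)$.
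\end{proof}

\begin{thebibliography}{BHNS20}\small
\bibitem[AFN+26]{AFN26} H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
\bibitem[BBG18]{BBG18} B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
\bibitem[BBGN19]{BBGN19} B. Balle, J. Bell, A. Gasc\'on, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
\bibitem[BDMN05]{BDMN05} A. Blum, C. Dwork, F. McSherry, K. Nissim. Practical privacy: the SuLQ framework. PODS 2005.
\bibitem[Bea91]{Bea91} D. Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO 1991.
\bibitem[BEGI25]{BEGI25} N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. Cryptology ePrint Archive, 2025.
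\bibitem[BGH+23]{BGH23} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
\bibitem[BHNS20]{BHNS20} A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.
\bibitem[BNS92]{BNS92} L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.
\bibitem[CU21]{CU21} A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem[DNPR10]{DNPR10} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
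\bibitem[FG17]{FG17} V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. ITCS 2017.
\bibitem[GKM21]{GKM21} B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
\bibitem[HIKR23]{HIKR23} S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.
\bibitem[JMNR19]{JMNR19} M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.
\bibitem[KLN+11]{KLN11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
\bibitem[KMS+21]{KMS21} P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.
\bibitem[LM25]{LM25} E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. Preprint, 2025.
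\bibitem[MMP+10]{MMP10} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem[Raz00]{Raz00} R. Raz. The BNS-Chung criterion for multi-party communication complexity. Computational Complexity, 2000.
\bibitem[She14]{She14} A. Sherstov. Communication lower bounds using directional derivatives. J. ACM, 2014.
\end{thebibliography}

\appendix
\section{Proof of the Lower Bound for $k$-wise Queries}\label{app:lb}

We first prove a structural lemma for the protocols of Definition~\ref{def:protocol}. Splitting a private message into a part that ignores the record and a part that reads it is a standard step~\cite{BBGN19,JMNR19}. The change of variables that follows is where we use the additive form of the answers.

\begin{lemma}\label{lem:structure}
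Let $A(x)$ be the acceptance probability of an independent-noise protocol with $M\ge k$ users and budget $\eps\le1$. Put $\tau=\eps^k/k!$, or $\tau=0$ if the protocol has fewer than $k$ rounds. For every user $i$ there is a function $A_i$ with $0\le A-A_i\le\tau$ and the following property. For every $k$-set $S\subseteq[M]$ containing $i$,
\[
A_i(x)=\E_\omega\prod_{l\in S}b_l(\omega,x),
\]
where the distribution of $\omega$ does not depend on $x$, each $b_l$ does not depend on $x_l$, $0\le b_i\le e^M$, and $0\le b_l\le4$ for $l\ne i$.
\end{lemma}

\begin{proof}
In round $t$, let $\pi_t=1-e^{-\eps_{t,i}}$. Since $\phi_{t,i}(\bot)=0$, the density of $Z_t+\phi_{t,i}(u)$ with respect to $\nu_t$ lies in $[e^{-\eps_{t,i}},e^{\eps_{t,i}}]$. We may therefore write it as
\[
(1-\pi_t)+\pi_t\,h_t(z,u),
\]
where $h_t(\cdot,u)$ is a probability density with respect to $\nu_t$ and $0\le h_t\le1+e^{\eps_{t,i}}\le4$. If $\pi_t=0$, take $h_t=1$.

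Let $v_t=\sum_{l\ne i}\phi_{t,l}(x_l)$, and write $S=\{i,i_1,\dots,i_{k-1}\}$. We compare three processes. In each of them the analyst behaves as in the protocol, and round $t$ is \emph{marked} with probability $\pi_t$ given the past. She does not see the marks.
\begin{enumerate}
\item The answer is $v_t+W_t$, where $W_t\sim\nu_t$ in an unmarked round and $W_t\sim h_t(\cdot,x_i)\,\nu_t$ in a marked round.
\item The answer is $v_t+W_t$, where $W_t\sim\nu_t$ in every round.
\item Again $W_t\sim\nu_t$ in every round. The answer is $W_t+\phi_{t,i_a}(x_{i_a})$ in the $a$-th marked round, for $a\le k-1$, and it is $W_t$ in all other rounds.
\end{enumerate}

With the marks ignored, Process 1 is the true protocol. Let $A_i(x)$ be the probability that it accepts and has fewer than $k$ marks. This definition does not involve $S$.

To bound $A-A_i$, generate the marks from a Poisson process of rate one on $[0,\eps]$. Round $t$ takes the next unused interval of length $\eps_{t,i}$, and is marked if that interval contains a point. The probability of $k$ or more marks is then at most $\Pr[\mathrm{Poisson}(\eps)\ge k]\le\eps^k/k!$. It is zero if there are fewer than $k$ rounds. Hence $0\le A-A_i\le\tau$.

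On the space of coins, marks and answers, the density of Process 1 with respect to Process 2 is
\[
\prod_{t\text{ marked}}h_t(y_t-v_t,x_i).
\]
The density $\Lambda$ of Process 2 with respect to Process 3 does not involve $x_i$. By group privacy, $\Lambda\le\exp(\sum_{t,l}\eps_{t,l})\le e^M$.

Run Process 3 from a seed $\omega$ that is independent of $x$. The seed consists of the analyst's coins and, for each round, uniform random numbers from which the mark and $W_t$ are generated. The resulting execution does not depend on $x_i$. Let $b_i$ be $\Lambda$ times the indicator that this execution accepts with fewer than $k$ marks. For $a\le k-1$, let $b_{i_a}=1$ if there is no $a$-th mark. If the $a$-th mark is in round $t$, let
\[
b_{i_a}=h_t(y_t-v_t,x_i)=h_t\Big(W_t-\sum_{l\ne i,i_a}\phi_{t,l}(x_l),\ x_i\Big).
\]
The two changes of measure give $A_i=\E_\omega\prod_{l\in S}b_l$.

It remains to check that $b_{i_a}$ does not depend on $x_{i_a}$. Before it answers the $a$-th marked round, Process 3 uses only $\omega$ and $x_{i_1},\dots,x_{i_{a-1}}$. These determine whether that round exists. If it does, they also determine $t$, $h_t$, $W_t$ and all the maps $\phi_{t,l}$. The record $x_{i_a}$ has cancelled from the argument of $h_t$, which proves the claim.
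\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbk}]
Fix $k$ and $n$, and let $M=100(n^2+k^2)$. Below, $o(1)$ denotes a quantity that tends to zero as $|\X|\to\infty$, at a rate that depends only on $k$ and $n$.

\emph{The function.} Give each $k$-subset of $\X$ an independent uniform sign. Let $g$ be this sign on tuples with distinct entries, and $0$ on all other tuples. If the $2k$ points in the definition of $\|g\|_\square$ are distinct, the product there has mean zero over the choice of signs. Hence $\E\|g\|_\square^{2^k}\le\binom{2k}2/|\X|$, and we can fix $g$ with $\|g\|_\square=o(1)$.

\emph{A hybrid argument.} Add users $n+1,\dots,M$ whom the protocol ignores, and let $A:\X^M\to[0,1]$ be the probability that it reports a positive mean. For $\sigma\in\{\pm1\}$ and $0\le i\le M$, define
\[
R_i^\sigma(x)=\prod_{S\subseteq[i],\,|S|=k}\big(1+\sigma g(x_S)\big)\ \ge0.
\]
Expectations are now over uniform $x\in\X^M$.

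Consider a monomial $g_H=\prod_{S\in H}g(x_S)$, where $H$ is a nonempty family of $k$-sets, and fix $S\in H$. Every other member of $H$ omits some element of $S$. After fixing the records outside $S$, Lemma~\ref{lem:box} therefore gives $|\E g_H|\le\|g\|_\square$. There are at most $2^{\binom Mk}$ monomials, so $\E R_i^\sigma=1+o(1)$.

Suppose in addition that $i\in S$. The same argument, with the representation of Lemma~\ref{lem:structure} for this set $S$, gives
\[
|\E g_HA_i|\le e^M4^k\|g\|_\square.
\]
Every monomial of $R_i^\sigma-R_{i-1}^\sigma$ contains a set $S$ with $i\in S$. Thus $\E[(R_i^\sigma-R_{i-1}^\sigma)A_i]=o(1)$. Moreover, both $\E[R_i^\sigma(A-A_i)]$ and $\E[R_{i-1}^\sigma(A-A_i)]$ lie in $[0,\tau+o(1)]$. For $i>n$ no round is marked, so $A_i=A$. Summing over $i$, we obtain
\begin{equation}\label{eq:hybrid}
\big|\E[R_M^\sigma A]-\E A\big|\le n\tau+o(1).
\end{equation}

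\emph{The hard distributions.} Draw $x$ with probability proportional to $R_M^\sigma(x)$, and let $P_x$ be the distribution of a uniformly chosen entry of $x$. Because $R_M^\sigma\le2^{\binom Mk}$, the entries are distinct with probability $1-o(1)$. In that case $g(x_S)=\sigma$ for every $S$, and so
\[
\sigma\E_{P_x^k}g\ge1-k^2/M\ge1/2.
\]
Thus $P_x$ satisfies the promise with sign $\sigma$.

A sample of size $n$ from $P_x$ uses distinct positions of $x$ with probability at least $1-n^2/M\ge0.99$. Given this event, the sample is distributed as $(x_1,\dots,x_n)$, since $R_M^\sigma$ is symmetric. The protocol's success probability of $2/3$ therefore implies
\[
\E[R_M^{+}A]-\E[R_M^{-}A]\ge\tfrac13-0.02-o(1).
\]
By~\eqref{eq:hybrid}, the left side is at most $2n\tau+o(1)$. For a large enough domain we conclude that $n\tau\ge1/8$. In particular $\tau\ne0$, so the protocol has at least $k$ rounds, and $n\ge k!/(8\eps^k)$.
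\end{proof}

\paragraph{Correction to the proof of Lemma~\ref{lem:test}.} The last sentence of that proof states the decision rule in the wrong direction. The test must \emph{reject} if the estimate exceeds $0.4$ and accept otherwise, as the bounds $0.58$ and $0.17$ there show. The statement of the lemma and its uses are unchanged.

\end{document}
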